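# THE MULTIPLIER OF A BARELY ACTIVE GRADIENT STATE CONSTRAINT IN THE PLANE: ELLIPSES, THE SEMICIRCLE LAW, AND BARRIER METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed control of the planar Poisson equation with quadratic cost, smooth data, and a constant bound on the euclidean norm of the gradient of the state. We assume that the unconstrained optimal state has a single steepest point, which is interior and nondegenerate, and we place the bound slightly below its maximal slope. As the difference tends to zero, the rescaled Lagrange multiplier converges to an explicit measure. This measure is either uniform on an ellipse or Wigner's semicircle law on a segment. For mirror symmetric data whose slope falls off faster across the axis than along it, the collapse is exact: once the difference is small, the active set is a segment and the multiplier is purely singular. In that case the barrier method of any order $r\ge1$ has a cost error of exact order $\mu^{2r/(2r-1)}$ in the barrier parameter $\mu$.

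**Key words.** gradient state constraints, Lagrange multiplier, equilibrium measure, interior point method, order of convergence

**AMS subject classifications.** 49K20, 90C51, 31A15

## 1. Introduction.

Bounds on the gradient of a state limit stresses or heat fluxes. Often the best unconstrained design violates such a bound only slightly, near its steepest point. We ask what the Lagrange multiplier looks like in this situation, and what its shape implies for barrier methods.

In general the multiplier of a gradient bound is a measure; see Casas and Fernández [4]. In the test problem of Deckelnick, Günther, and Hinze [5] it is concentrated on a circle, but there the source term jumps across that circle. For regular data and a one-sided bound in one dimension, Brenner, Sung, and Wollner [1, Theorem 2.4] proved that the multiplier is an $L^2$ function in the interior of the domain. They left extensions to higher dimensions open. These facts suggest that interior singular multipliers are caused by rough data.

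Barrier methods for gradient bounds were analyzed by Schiela and Wollner [11], building on [10]. They proved that the cost converges like $O(\mu)$ and, for quadratic cost, that the control converges like $O(\sqrt\mu)$. They observed faster convergence on the problem of [5] and asked whether this is a peculiarity of that example.

We consider the planar Poisson problem with smooth data, when the steepest point is unique, interior, and nondegenerate. If the bound lies $\varepsilon$ below the maximal slope, then the multiplier concentrates at the length scale $(\varepsilon/|\log\varepsilon|)^{1/2}$, and we compute its limit profile (Theorem 4.1). Under a mirror symmetry and a strict inequality between two second derivatives, the multiplier is carried by a segment of a gradient line for every small $\varepsilon>0$ (Theorem 4.2). Hence interior singular multipliers occur for analytic data, and they survive small symmetric perturbations. For these problems we find the exact order of the cost along the central path (Theorem 5.2). It is $2$ for the logarithmic barrier and $12/11$ for the barrier of order $6$ used in [11]. So convergence faster than $O(\mu)$ does not require discontinuous data.

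The results rest on the observation that, to leading order, the multiplier interacts with itself through the kernel
$$K(x)=-\log|x|+x_2^2/|x|^2 .$$
Up to a rotation, this is the interaction kernel of edge dislocations. Mora, Rondi, and Scardia [8] proved that its equilibrium measure in an isotropic quadratic field is the semicircle law. Ellipses for related kernels were found in [2], and Carrillo and Shu [3] obtained the alternative between ellipses and segments for a large class of kernels and quadratic fields. Proposition 3.3 below is an explicit instance of their theory and uses their decomposition into one-dimensional kernels. The biharmonicity of $K$, which underlies Lemma 3.4, was exploited in [7]. To our knowledge, the link to gradient constraints and the three theorems are new.

Section 2 states the problem and the assumptions and gives examples. Section 3 collects the potential theory. The multiplier is treated in section 4 and the central path in section 5.

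## 2. The control problem near the threshold.

Let $\Omega\subset\mathbb R^2$ be a bounded $C^{1,1}$ domain or a convex polygon. As in [11, Example 2.1], fix $p>2$ such that $\Delta$ is an isomorphism from $W=W^{2,p}(\Omega)\cap H^1_0(\Omega)\subset C^1(\overline\Omega)$ onto $L^p(\Omega)$. Let $f,u^d\in L^\infty(\Omega)\cap C^\infty(\Omega)$ and $\alpha,M,\lambda>0$. We consider

$$\min\ J=\tfrac12\|u-u^d\|_{L^2}^2+\tfrac\alpha2\|q\|_{L^2}^2 \tag{2.1a}$$
$$\text{s.t.}\quad u\in W,\quad -\Delta u=q+f,\quad |q|\le M, \tag{2.1b}$$
$$\text{and}\quad |\nabla u|^2\le\lambda^2\ \text{ on }\overline\Omega. \tag{2.1c}$$

This is the form of the problem in [11, section 6.1]. We regard $J$, the control $q(u)=-\Delta u-f$, and the slack $s(u)=\lambda^2-|\nabla u|^2$ as functions of $u$. On $V=H^2(\Omega)\cap H_0^1(\Omega)$ we use the scalar product
$$(u,v)_\alpha=\int_\Omega(\alpha\,\Delta u\,\Delta v+uv)\,dx .$$
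Its norm $\|\cdot\|$ is equivalent to the $H^2$ norm. If $u_0$ minimizes $J$ on $V$, then $J(u)=J(u_0)+\frac12\|u-u_0\|^2$. The adjoint equation shows that $q_0=q(u_0)\in V\subset C(\overline\Omega)$, and $u_0\in W\cap C^\infty(\Omega)$ by elliptic regularity.

*Assumption 1.* We have $\|q_0\|_{L^\infty}<M$. The maximum of $|\nabla u_0|$ over $\overline\Omega$ is attained at exactly one point. This point lies in $\Omega$, and the Hessian of $|\nabla u_0|$ there is negative definite.

After a rigid motion and a scaling of the data we may assume that this point is $0$ and that
$$\nabla u_0(0)=\mathbf e_1,\qquad |\nabla u_0(x)|=1-x\cdot Ax+O(|x|^3) \tag{2.2}$$
with $A$ symmetric positive definite. From now on
$$\lambda=1-\varepsilon,\qquad \varepsilon>0\text{ small}.$$
Assumption 1 is in force throughout. The next assumption is used only where stated.

*Assumption 2.* In the coordinates (2.2), $\Omega$, $f$, and $u^d$ are invariant under $x_2\mapsto-x_2$, so that $A_{12}=0$. Moreover $A_{22}>A_{11}$.

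The state $\hat u=(1-2\varepsilon)u_0$ satisfies (2.1b) and $s(\hat u)\ge\varepsilon$, so it is a Slater point. By standard convex duality (cf. [4]), (2.1) has a unique solution $(\bar q,\bar u)$, and this solution is characterized among feasible points as follows. There are a measure $m\ge0$ supported in the active set $\{|\nabla\bar u|=\lambda\}$ and a function $q^*\in L^{p'}(\Omega)$ with $q^*\bar q=M|q^*|$ such that
$$(\bar u-u_0,\varphi)_\alpha+2\int\nabla\bar u\cdot\nabla\varphi\,dm-\int q^*\Delta\varphi\,dx=0\qquad\forall\varphi\in W. \tag{2.3}$$
We call $m$ a multiplier. Its sign is opposite to the convention in [11].

**Lemma 2.1.** *For $u\in W$ and $e=u-\bar u$,*
$$(\bar u-u_0,e)_\alpha=\int\big(s(u)+|\nabla e|^2\big)\,dm+\int\big(M|q^*|-q^*q(u)\big)\,dx. \tag{2.4}$$
*Moreover $m(\overline\Omega)\le2\varepsilon\|u_0\|^2$.*

*Proof.* On the active set, $s(u)=-2\nabla\bar u\cdot\nabla e-|\nabla e|^2$. Since $\Delta e=\bar q-q(u)$, (2.4) follows from (2.3). Taking $u=\hat u$ and using convexity, we get
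$$\varepsilon\,m(\overline\Omega)\le J(\hat u)-J(\bar u)\le J(\hat u)-J(u_0)=2\varepsilon^2\|u_0\|^2.\qquad∎$$

### 2.1. Examples.

*Example 2.1* (Analytic data). Let $g=x_1\exp(-x_1^2-kx_2^2)$ with $0<k\le4$. Put $a=x_1^2$, $b=kx_2^2$, and $\sigma=a+b$. For $x\ne0$,
$$|\nabla g|^2=e^{-2\sigma}\big((1-2a)^2+4kab\big)\le e^{-2\sigma}\big(1+\tfrac{16}3\sigma^2\big)<1 .$$
The last inequality follows from the Taylor polynomial of $e^{2\sigma}$ of degree four. Near the origin, $|\nabla g|=1-3x_1^2-kx_2^2+O(|x|^4)$.

Now take
$$\Omega=B_R(0),\qquad u_0=(1-|x|^2/R^2)g,\qquad u^d=u_0,\qquad f=-\Delta u_0 .$$
Then $q_0=0$, and $u_0\to g$ in $C^3(\mathbb R^2)$ as $R\to\infty$. For large $R$, Assumption 1 therefore holds with $A=\operatorname{diag}(3+3R^{-2},\,k+R^{-2})$. If $k=4$, Assumption 2 holds as well.

*Remark 2.1.* Assumption 1 is stable under smooth perturbations of $f$ and $u^d$ that are small in $C^2(\overline\Omega)$, because these change $u_0$ little in $C^1(\overline\Omega)\cap C^3_{\rm loc}(\Omega)$. Assumption 2 is stable under such perturbations if they respect the symmetry.

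## 3. Potentials and the limit measure.

Fix a closed disc $D\subset\Omega$ centered at $0$ on which $\nabla u_0\neq0$, and set $n=\nabla u_0/|\nabla u_0|$ on $D$. Let $G$ be the Green function of $(\cdot,\cdot)_\alpha$. For a finite measure $\nu$ on $D$ define
$$w_\nu(x)=4\pi\alpha\int\nabla_yG(x,y)\cdot n(y)\,d\nu(y).$$

**Lemma 3.1.** *We have*
$$4\pi\alpha\nabla_yG(x,y)=-(x-y)(\log|x-y|-1)+\mathcal R(x,y), \tag{3.1}$$
*where $\mathcal R\in C^4(D\times D)$, and $\mathcal R$, $\nabla_x\mathcal R$, $\Delta_x\mathcal R$ are bounded on $\Omega\times D$. If $\Delta w_\nu$ is bounded, then $w_\nu\in W$ and*
$$(w_\nu,\varphi)_\alpha=4\pi\alpha\int n\cdot\nabla\varphi\,d\nu\qquad\forall\varphi\in W. \tag{3.2}$$

*Proof.* The fundamental solution $\Gamma$ of $\alpha\Delta^2+1$ is a Kelvin function. It equals $(8\pi\alpha)^{-1}|x|^2\log|x|$ plus a $C^5$ function, the next singular term being a multiple of $|x|^6\log|x|$.

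Choose $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $D$, and write $G(\cdot,y)=\chi\Gamma(\cdot-y)+G_1(\cdot,y)$. Then $(G_1(\cdot,y),\varphi)_\alpha=\int g_y\varphi$, where $g_y\in C_c^\infty(\Omega)$ depends smoothly on $y\in D$. Hence $\alpha\Delta G_1=\Delta^{-1}(g_y-G_1)\in V$ and $G_1\in W$, both smoothly in $y$. By interior regularity $G_1$ is smooth on $D\times D$. This proves (3.1).

Since $\Delta_x\nabla_yG(\cdot,y)\in L^{p'}$, we may differentiate $\varphi(y)=(G(\cdot,y),\varphi)_\alpha$ for $\varphi\in W$. Fubini's theorem gives (3.2). Finally $w_\nu\in H^1_0(\Omega)$, so a bounded Laplacian implies $w_\nu\in W$. ∎

With $N=\partial_{x_1}\mathcal R_1$, differentiation of (3.1) gives
$$4\pi\alpha\,\partial_{x_1}\partial_{y_1}G(x,y)=K(x-y)+N(x,y), \tag{3.3}$$
$$\Delta w_\nu(x)=-2\int\frac{(x-y)\cdot n(y)}{|x-y|^2}\,d\nu(y)+O(\nu(D)). \tag{3.4}$$
The function $N$ is symmetric because $G$ is. For measures on a line we estimate (3.4) by the Plemelj–Privalov theorem: the Cauchy integral of $g\in C^{1/2}(\mathbb R)$, supported in a fixed interval, is bounded and of class $C^{1/2}$ on each closed half plane, with norm at most $C\|g\|_{C^{1/2}}$.

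**Definition 3.2.** *Let $a_+\ge a_-$ be the eigenvalues of $A$, let $(\cos\vartheta,\sin\vartheta)$ be an eigenvector for $a_+$, and put $\kappa=(a_+-a_-)/(a_++a_-)$. We denote by $\nu_A$ the image of the uniform probability measure on the unit disc under*
$$L=\frac1{\sqrt{a_-}}\begin{pmatrix}\sin\vartheta&(1-\kappa)\cos\vartheta\\-\kappa\cos\vartheta&0\end{pmatrix}.$$

The matrix $L$ is singular if and only if $\kappa\cos\vartheta=0$, that is, if and only if $A_{12}=0$ and $A_{22}\ge A_{11}$. In this case $\nu_A$ is the semicircle law on the $x_1$-axis, with density $\frac2\pi A_{11}(A_{11}^{-1}-x_1^2)_+^{1/2}$. In all other cases $\nu_A$ is uniform on a solid ellipse.

**Proposition 3.3.** *There is a constant $c_A$ such that*
$$F(x)=K*\nu_A(x)+x\cdot Ax-c_A$$
*is nonnegative and vanishes on $\operatorname{supp}\nu_A$. There are $c,R>0$ with $F(x)\ge c|x|^2$ for $|x|\ge R$.*

*Proof.* Write $\omega=(\cos\theta,\sin\theta)$. The Fourier series $\log|\cos\theta|=-\log2+\cos2\theta-\dots$ gives
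$$K(x)=-\frac1\pi\int_0^{2\pi}\omega_1^2\log|x\cdot\omega|\,d\theta+\text{const}.$$
The image of $\nu_A$ under $x\mapsto x\cdot\omega$ is the semicircle law of radius $R_\omega=|L^T\omega|$. Its logarithmic potential at $t$ is at least $\frac12+\log(2/R_\omega)-t^2/R_\omega^2$, with equality for $|t|\le R_\omega$. Therefore $K*\nu_A(x)\ge c_A-x\cdot Tx$, with equality on $\operatorname{supp}\nu_A$, where
$$T=\frac1\pi\int_0^{2\pi}\frac{\omega_1^2\,\omega\otimes\omega}{|L^T\omega|^2}\,d\theta .$$

If $L$ is singular, then $|L^T\omega|^2=\omega_1^2/a_-$ and $T=a_-I$. Hence $x\cdot(A-T)x=(a_+-a_-)x_2^2$, which is nonnegative and vanishes on the support.

Otherwise we claim that $T=A$. Substitute $\tau=\omega_2/\omega_1$, and put $\xi=\tan\vartheta/\kappa$ and $\eta=(1-\kappa)/\kappa$. This gives
$$T=\frac{\operatorname{tr}A}{\kappa\cos^2\vartheta}\int_{\mathbb R}\frac{(1,\tau)\otimes(1,\tau)}{(1+\tau^2)^2}\,\frac{\eta\,d\tau}{\pi((\tau-\xi)^2+\eta^2)} .$$
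The function $\Pi(z)=1/(1-iz)$ is bounded and holomorphic in the upper half plane, and
$$\operatorname{Re}\Pi(\tau)=\frac1{1+\tau^2},\qquad \Pi(\tau)^2=\frac{1-\tau^2+2i\tau}{(1+\tau^2)^2},\qquad \Pi(\xi+i\eta)=\kappa\cos\vartheta\,e^{i\vartheta}.$$
By Poisson's formula, $\operatorname{tr}T=\operatorname{tr}A$ and
$$T_{11}-T_{22}+2iT_{12}=\kappa e^{2i\vartheta}\operatorname{tr}A=A_{11}-A_{22}+2iA_{12}.$$
Thus $T=A$. The growth of $F$ follows from $K*\nu_A(x)\ge-\log(|x|+C)$. ∎

The next lemma carries inequalities from the axis to the plane. For a function $h$ on $\mathbb R$ put
$$Ph(x)=\int_{\mathbb R}h(x_1+\tau x_2)\,\frac{2\,d\tau}{\pi(1+\tau^2)^2}.$$
This is the classical biharmonic extension with zero normal derivative. The weight is a probability density with mean $0$ and variance $1$.

**Lemma 3.4.** *Let $\nu\ge0$ be a finite measure with compact support in the $x_1$-axis, and let $U(t)=-\int\log|t-t'|\,d\nu(t')$. Then $K*\nu=PU$.*

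*Proof.* Let $x_2>0$, and let $P_0=x_2/(\pi(t^2+x_2^2))$ be the Poisson kernel. The kernel of $P$ is
$$\frac{2x_2^3}{\pi(t^2+x_2^2)^2}=(1-x_2\partial_2)P_0 .$$
The Poisson extension of $-\log|t|$ is $-\log|x|$, and $(1-x_2\partial_2)(-\log|x|)=K$. Translate and integrate with respect to $\nu$. Both sides of the claim are even in $x_2$, and they agree on the axis. ∎

## 4. Structure of the multiplier.

We first determine the limit profile. No symmetry is needed for this.

**Theorem 4.1** (Limit profile). *Let Assumption 1 hold. Let $m_\varepsilon$ be any multiplier for $\lambda=1-\varepsilon$, and put $\rho_\varepsilon=(2\varepsilon/|\log\varepsilon|)^{1/2}$. Then for every bounded continuous function $g$ on $\mathbb R^2$,*
$$\lim_{\varepsilon\to0}\ \frac1{2\pi\alpha\rho_\varepsilon^2}\int g(x/\rho_\varepsilon)\,dm_\varepsilon(x)=\int g\,d\nu_A .$$

*Proof.* Define a small $\rho>0$ by
$$\varepsilon=\rho^2\big(\ell+c_A+N(0,0)\big),\qquad \ell=\log(1/\rho).$$
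Since $\rho/\rho_\varepsilon\to1$, it suffices to prove the claim with $\rho$ in place of $\rho_\varepsilon$. Write $m=m_\varepsilon$. By Lemma 2.1, $m(\overline\Omega)\le C\rho^2\ell$.

*Step 1: an approximate solution.* Let $\nu$ be $\rho^2$ times the image of $\nu_A$ under $x\mapsto\rho x$. Put $w=w_\nu$ and $\tilde u=u_0-w$. By (3.1), (3.4), and scaling,
$$\|\nabla w\|_{L^\infty}\le C\rho^2\ell,\qquad\|\Delta w\|_{L^\infty}\le C\rho .$$
In the semicircle case the second bound uses the Plemelj–Privalov theorem. Thus $\tilde u\in W$ and $|q(\tilde u)|\le M-c$.

Since $n(x)=\mathbf e_1+O(|x|)$, (3.3) gives, for $x\in D$,
$$n\cdot\nabla w(x)=\rho^2\big(\ell+K*\nu_A(x/\rho)+N(0,0)\big)+O\big((|x|+\rho)\rho^2\ell\big).$$
Together with (2.2) and the choice of $\rho$, this yields
$$\lambda-n\cdot\nabla\tilde u(x)=\rho^2F(x/\rho)+O\big(|x|^3+(|x|+\rho)\rho^2\ell\big). \tag{4.1}$$
On $D$ we also have $s(\tilde u)=\lambda^2-(n\cdot\nabla\tilde u)^2+O(\rho^4\ell^2)$.

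Take $R$ from Proposition 3.3 and fix a small $\beta>0$. For $R\rho\le|x|\le\beta$, the error terms are at most $C(\beta+\rho\ell)|x|^2$, so they are absorbed by $\rho^2F(x/\rho)\ge c|x|^2$. For $|x|\ge\beta$, Assumption 1 gives $s(\tilde u)\ge c$ when $\varepsilon$ is small. Hence
$$s(\tilde u)\ge c|x|^2\,\mathbf 1_{\{|x|>R\rho\}}-C\rho^3\ell\quad\text{on }\overline\Omega. \tag{4.2}$$

*Step 2: comparison with the solution.* Let $e=\tilde u-\bar u$. We use (3.2), the inequality $n\cdot\nabla\bar u\le\lambda$, and (4.1), noting that $F(x/\rho)=0$ on $\operatorname{supp}\nu$. This gives
$$(\tilde u-u_0,e)_\alpha\le4\pi\alpha\int(\lambda-n\cdot\nabla\tilde u)\,d\nu\le C\rho^5\ell .$$
Subtract (2.4), and insert (4.2) and the bound on $m(\overline\Omega)$. We obtain
$$\|e\|^2+\int|\nabla e|^2dm+\rho^2\,m(\{|x|>R\rho\})+\|q^*\|_{L^1}\le C\rho^5\ell^2 . \tag{4.3}$$

*Step 3: passage to the limit.* Let $\Phi\in C_c^\infty(\mathbb R^2)$ and $\varphi(x)=\rho\,\Phi(x/\rho)$. Then $\|\varphi\|\le C$ and $|\Delta\varphi|\le C/\rho$. By (2.3), (3.2), and (4.3),
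$$2\int\nabla\bar u\cdot\nabla\varphi\,dm-4\pi\alpha\int n\cdot\nabla\varphi\,d\nu=(e,\varphi)_\alpha+\int q^*\Delta\varphi\,dx=o(\rho^2).$$
On the support of $\varphi$ we have $|n-\mathbf e_1|\le C\rho$ and $|\nabla\bar u-\mathbf e_1|\le|\nabla e|+C\rho$. Moreover $\int(|\nabla e|+\rho)\,dm=o(\rho^2)$ by (4.3) and the Cauchy–Schwarz inequality. Therefore
$$\frac1{2\pi\alpha\rho^2}\int(\partial_1\Phi)(x/\rho)\,dm\to\int\partial_1\Phi\,d\nu_A .$$
Every smooth function agrees on $\overline B_R\supset\operatorname{supp}\nu_A$ with some $\partial_1\Phi$, and $m(\{|x|>R\rho\})=o(\rho^2)$. This proves the claim for bounded smooth $g$, including $g=1$. The general case follows by uniform approximation on $\overline B_R$. ∎

A singular limit does not imply that $m_\varepsilon$ itself is singular, since thin ellipses could have the same limit. Under Assumption 2 we can show that it is.

**Theorem 4.2** (Exact collapse). *Let Assumptions 1 and 2 hold. For every sufficiently small $\varepsilon>0$, we have $\|\bar q\|_{L^\infty}<M$, and the active set is a segment*
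$$\Sigma=[t_-,t_+]\times\{0\}.$$
*The multiplier is unique. With respect to length on $\Sigma$ it has the density*
$$\mathfrak m(t)=\big(4\alpha A_{11}+O(\sqrt\varepsilon)\big)\sqrt{(t-t_-)(t_+-t)}, \tag{4.4}$$
*where the error term is uniform in $t$. As $\varepsilon\to0$, $t_\pm/\rho_\varepsilon\to\pm A_{11}^{-1/2}$.*

*Proof.* We impose the bound on the axis only, and then show that it holds everywhere. Let $\overline B_\beta\subset D$, and identify $I=[-\beta,\beta]$ with a subset of the axis, where $n=\mathbf e_1$. The radius $\beta$ is chosen small first, and then $\varepsilon$. The constants in the $O$-terms depend on neither.

*Step 1: a problem on the axis.* For small $\beta$, the symmetric kernel
$$k(t,t')=-\log|t-t'|+N(t\mathbf e_1,t'\mathbf e_1)$$
is at least $1$ on $I\times I$. Let $Q_0(t)=\lambda-\partial_1u_0(t,0)$, so that $Q_0\ge-\varepsilon+ct^2$ on $I$. The functional
$$\tfrac12\iint k\,d\nu\,d\nu+\int Q_0\,d\nu$$
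is coercive and weak-$*$ lower semicontinuous on nonnegative measures on $I$. Let $\nu$ be a minimizer. It is nonzero because $Q_0(0)<0$.

Put $h=\int k(\cdot,t')\,d\nu(t')+Q_0$. Adding measures of finite energy to $\nu$ shows that $h\ge0$ quasi-everywhere on $I$. Varying the density with respect to $\nu$ shows that $h=0$ $\nu$-almost everywhere. Since $k\ge1$, it follows that
$$\nu(I)\le\varepsilon,\qquad\operatorname{supp}\nu\subset[-C\sqrt\varepsilon,C\sqrt\varepsilon].$$

Define $v=u_0-\int\mathcal R_1(\cdot,t\mathbf e_1)\,d\nu(t)$. This function is even in $x_2$, and $\|v-u_0\|_{C^4(D)}\le C\varepsilon$. On $I$ we have $h=U+Q$, with $U$ as in Lemma 3.4 and $Q(t)=\lambda-\partial_1v(t,0)$. Extend $Q$ beyond $\pm\beta$ by its Taylor polynomials of degree two, and set $h=U+Q$ on $\mathbb R$. Then $Q''$ is uniformly Lipschitz, and
$$Q''(t)=2A_{11}+O(\min(|t|,\beta)+\varepsilon)>0. \tag{4.5}$$

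By lower semicontinuity, $h\le0$ on $\operatorname{supp}\nu$. On each component of the complement of the support, $h$ is strictly convex. It is continuous up to the endpoints of the component by monotone convergence. On a bounded component $h$ would therefore be negative, which is impossible. Hence $\operatorname{supp}\nu=[t_-,t_+]$. Since $h\ge0$ just outside this interval, convexity gives $h>0$ on $\mathbb R\setminus[t_-,t_+]$.

These are the conditions that characterize $\nu$ as the equilibrium measure of its mass in the external field $Q$ [9, Chapter I]. For a convex $C^2$ field, this measure is given by the classical formula (see [9, Chapter IV] and [6, Chapter 2])
$$d\nu=g(t)\sqrt{(t-t_-)(t_+-t)}\,dt,\qquad g(t)=\frac1{\pi^2}\int_{t_-}^{t_+}\frac{Q'(t')-Q'(t)}{t'-t}\,\frac{dt'}{\sqrt{(t'-t_-)(t_+-t')}} .$$
Here $g$ is uniformly Lipschitz, and $g=2A_{11}/\pi+O(\sqrt\varepsilon)$ by (4.5).

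Rescale $[t_-,t_+]$ to a unit interval and apply the Plemelj–Privalov theorem. It shows that
$$\mathcal C(x)=\int\frac{x_1-t}{|x-t\mathbf e_1|^2}\,d\nu(t),$$
which is even in $x_2$, extends to a Hölder continuous function on $\mathbb R^2$ with $|\mathcal C|\le C\sqrt\varepsilon$. In particular $h\in C^1(\mathbb R)$, and $h=0$ on $[t_-,t_+]$.

Set $u=u_0-w_\nu$. By (3.4), $\|\Delta w_\nu\|_{L^\infty}\le C\sqrt\varepsilon$, and hence $\|\nabla w_\nu\|_{L^\infty}\le C\sqrt\varepsilon$. For small $\varepsilon$ we conclude that $u\in W$, that $\|q(u)\|_{L^\infty}<M$, and that $s(u)\ge c>0$ outside $B_\beta$.

*Step 2: feasibility off the axis.* In $B_\beta$, (3.1) gives
$$\partial_1u=\partial_1v-K*\nu,\qquad\partial_2u=\partial_2v+x_2\,\mathcal C .$$
By Lemma 3.4, $K*\nu=Ph-PQ$. Thus
$$\lambda-\partial_1u=H+Y,\qquad\partial_2u=x_2Z, \tag{4.6}$$
where
$$H=Ph\ge0,\qquad Y=\big[\partial_1v(x_1,0)-\partial_1v(x)\big]-\big[PQ(x)-Q(x_1)\big],\qquad Z=\frac{\partial_2v}{x_2}+\mathcal C .$$

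Put $\eta=\beta+\sqrt\varepsilon$ and $\gamma=\partial_{22}u_0(0)$. Expanding (2.2) along $x_1=0$ shows that $-\frac12\partial_{122}u_0(0)=A_{22}+\gamma^2/2$. The weight in $P$ has mean $0$ and variance $1$, so (4.5) gives $PQ(x)-Q(x_1)=(A_{11}+O(\eta))x_2^2$. Since $v$ is even, we obtain
$$Y=\big(A_{22}-A_{11}+\gamma^2/2+O(\eta)\big)x_2^2,\qquad Z=\gamma+O(\eta).$$
Also $\lambda+\partial_1u=2+O(\eta)$. In $s(u)=(\lambda+\partial_1u)(H+Y)-x_2^2Z^2$ the terms with $\gamma^2$ cancel, and
$$s(u)=(2+O(\eta))\,H+\big(2(A_{22}-A_{11})+O(\eta)\big)\,x_2^2 . \tag{4.7}$$
By Assumption 2, both coefficients are positive for small $\eta$. Since $H(t,0)=h(t)$, the state $u$ is feasible and its active set is exactly $\Sigma$.

*Step 3: conclusion.* On $\Sigma$ we have $\nabla u=\lambda\mathbf e_1$. By (3.2), equation (2.3) holds for $u$ with $m=2\pi\alpha\nu/\lambda$ and $q^*=0$. Hence $u=\bar u$, and (4.4) follows.

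Any multiplier is supported in $\Sigma$ and has $q^*=0$. The restriction of $\partial_1\varphi$ to $\Sigma$ can be any smooth function, so (2.3) determines the multiplier. The asymptotics of $t_\pm$ follow from (4.4) and Theorem 4.1. ∎

*Remark 4.1.* Near $\Sigma$ the optimal control equals $-2\mathcal C$ plus a $C^2$ function. It is therefore Hölder continuous, although the multiplier is singular. In the example of [5] the support of the multiplier is orthogonal to $\nabla\bar u$, and the control jumps across it.

*Remark 4.2.* The inequality in Assumption 2 is sharp except for the case of equality. If $A_{22}<A_{11}$ or $A_{12}\ne0$, Theorem 4.1 shows that for small $\varepsilon$ no straight line carries the multiplier. We do not decide whether the multiplier is then absolutely continuous, or whether the collapse is exact when $A_{11}=A_{22}$.

## 5. Convergence order of the central path.

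In this section Assumptions 1 and 2 hold, and $\varepsilon$ is fixed as in Theorem 4.2. Constants may now depend on $\varepsilon$ and $r$, but not on $\mu$. We write $\asymp$ for two-sided bounds with such constants.

Let $l(s)=-\log s$ if $r=1$ and $l(s)=s^{1-r}/(r-1)$ if $r>1$, with $l(s)=\infty$ for $s\le0$. The barrier problem of [11] is
$$\min\ J(u)+\mu^r\int_\Omega l(s(u))\,dx\quad\text{s.t. (2.1b)}. \tag{5.1}$$
As in [11, Theorem 4.1], it has a unique solution $(q_\mu,u_\mu)$. By uniqueness, $u_\mu$ is even in $x_2$. We write $s_\mu=s(u_\mu)$ and $\bar s=s(\bar u)$.

We need the behavior of $\bar s$ near the endpoints of $\Sigma$. Let $d(x)$ be the distance from $x$ to the nearer endpoint, and let $d_1=d(x_1,0)$. Define
$$\mathcal T=\{x:\ t_-<x_1<t_+,\ |x_2|\le d_1\}.$$

**Lemma 5.1.** *In $B_\beta$ the following hold.*

(i) *$\bar s\asymp H+x_2^2$ and $|\lambda-\partial_1\bar u|\le C\bar s$.*

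(ii) *$H\asymp|x_2|^3d^{-3/2}$ for $t_-<x_1<t_+$, and $H\ge c\,d^{3/2}$ outside $\mathcal T$.*

(iii) *The functions $x_2^2/(\bar s\,d)$ and $x_2^2\,\partial_1\bar s/\bar s^{\,2}$ belong to $L^2(B_\beta)$.*

*Proof.* Part (i) follows from (4.6) and (4.7).

For $y>0$, (4.4) and (4.5) give
$$h''(t_++y)=Q''(t_++y)+\int(t_++y-t)^{-2}\,d\nu(t)\asymp1+y^{-1/2}.$$
Since $h(t_+)=h'(t_+)=0$, we get $h'(t_++y)\asymp y^{1/2}+y$ and $h(t_++y)\asymp y^{3/2}+y^2$.

Let $H_+=P(h\mathbf 1_{(t_+,\infty)})$ and $d_+=|x-t_+\mathbf e_1|$. If $x_1\le t_+$, the kernel of $P$ at the point $t_++y$ is comparable to $|x_2|^3(d_++y)^{-4}$. Integration in $y$ gives
$$H_+\asymp|x_2|^3d_+^{-3/2},\qquad|\partial_1H_+|\le C|x_2|^3d_+^{-5/2}.$$
If $x_1>t_+$, restricting the integral in $P$ to $|x_2|\le\tau x_2\le2|x_2|$ gives $H_+\ge c\,d_+^{3/2}$. In this case $|\partial_1H_+|\le Cd_+^{1/2}$, because the weight has a finite first moment. The same estimates hold at $t_-$. This proves (ii). It also shows that throughout $B_\beta$,
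$$H\ge c|x_2|^3d^{-3/2},\qquad|\partial_1H|\le CH/d.$$

It follows that $\bar s\ge c\,(x_2^2)^{2/3}H^{1/3}\ge c|x_2|^{7/3}d^{-1/2}$. Hence $x_2^2/(\bar s\,d)\le C|x_2|^{-1/3}d^{-1/2}$, which is square integrable.

Since $v\in C^4$ and $Q''$ is Lipschitz, $|\partial_1Y|\le Cx_2^2$. The density of $\nu$ lies in $H^{1/2}(\mathbb R)$, so $\mathcal C$ has finite Dirichlet integral and $\partial_1Z\in L^2(B_\beta)$. By (4.6),
$$|\partial_1\bar s|=\big|2\partial_1\bar u\,\partial_1(H+Y)-2x_2^2Z\partial_1Z\big|\le C\bar s/d+Cx_2^2(1+|\partial_1Z|).$$
This proves (iii). ∎

**Theorem 5.2** (Exact order). *Let Assumptions 1 and 2 hold, let $\varepsilon>0$ be sufficiently small, and let $r\ge1$. There are $c,C>0$ such that for all sufficiently small $\mu>0$,*
$$c\,\mu^{\frac{2r}{2r-1}}\le J(u_\mu)-J(\bar u)\le C\mu^{\frac{2r}{2r-1}},\qquad\|q_\mu-\bar q\|_{L^2}\le C\mu^{\frac r{2r-1}} .$$

*Proof.* Put $\delta=\mu^{2r/(2r-1)}$, so that $\mu^r=\delta^{r-1/2}\le\sqrt\delta$. Define
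$$e=u_\mu-\bar u,\qquad e^0(x)=e(x_1,0),\qquad X(x_1)=-2\lambda\,\partial_1e(x_1,0).$$
Feasibility of $u_\mu$ gives $X\ge0$ on $[t_-,t_+]$. By (2.3),
$$E:=J(u_\mu)-J(\bar u)=\tfrac12\|e\|^2+\int_{t_-}^{t_+}X\,\mathfrak m\,dx_1 . \tag{5.2}$$
It therefore suffices to show that $E\asymp\delta$. We will use the inequality $s_\mu\le\bar s-2\nabla\bar u\cdot\nabla e$ and, in $B_\beta$, the decomposition
$$-2\nabla\bar u\cdot\nabla e=X+2(\lambda-\partial_1\bar u)\,\partial_1e-2x_2Z\,\partial_2e-2\lambda\,\partial_1(e-e^0). \tag{5.3}$$

*Step 1: a trial multiplier.* For a constant $\Lambda\ge\operatorname{diam}\Omega$, to be chosen in Step 2, put
$$S=\bar s+\delta\Lambda/d,\qquad\tilde m=\mu^rS^{-r}.$$
Since $S\ge\delta$,
$$\tilde m\,\bar s\le\tilde m\,S\le\sqrt\delta . \tag{5.4}$$

For small $\delta$ the state $(1-\delta)\bar u$ satisfies (2.1b), and its cost is at most $J(\bar u)+C\delta$. Its slack is $\bar s+(2\delta-\delta^2)|\nabla\bar u|^2$. This is at least $\bar s+\delta$ near $\Sigma$, and at least $\bar s\ge c$ elsewhere. Minimality in (5.1) gives
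$$E+\mu^r\int l(s_\mu)\,dx\le C\delta+\mu^r\int l(\bar s+\delta)\,dx .$$
By convexity,
$$l(s_\mu)\ge l(S)-S^{-r}(s_\mu-S)\ge l(S)+2S^{-r}\nabla\bar u\cdot\nabla e .$$
We have $\bar s\ge cx_2^2$ on $\Omega$, $d\ge d_1$, and $r\ge1$. Integrating first in $x_2$, we find
$$\mu^r\int\big(l(\bar s+\delta)-l(S)\big)dx=\mu^r\delta\int_\Omega\int_1^{\Lambda/d}\frac{dy\,dx}{(\bar s+\delta y)^r}\le C\delta\int\!\!\int_1^{\Lambda/d_1}y^{1/2-r}\,dy\,dx_1\le C\sqrt\Lambda\,\delta .$$
Combining these inequalities gives
$$E\le C_\Lambda\delta-2\int_\Omega\tilde m\,\nabla\bar u\cdot\nabla e\,dx . \tag{5.5}$$

*Step 2: the upper bound.* Choose $\chi\in C_c^\infty(B_\beta)$ with $0\le\chi\le1$ and $\chi=1$ near $\Sigma$. Since $(1-\chi)\tilde m\le C\sqrt\delta$, this part of $\tilde m$ contributes at most $C\sqrt\delta\|e\|$ to (5.5). It remains to integrate the four terms of (5.3) against $\chi\tilde m$.

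Because $e$ is even in $x_2$, Hardy's inequality gives
$$\|\partial_2e/x_2\|_{L^2(B_\beta)}+\|(e-e^0)/x_2^2\|_{L^2(B_\beta)}\le C\|e\| . \tag{5.6}$$
By Lemma 5.1(i), the second and third terms of (5.3) are bounded by $C\bar s\,(|\partial_1e|+|\partial_2e/x_2|)$. By (5.4) and (5.6), they contribute at most $C\sqrt\delta\|e\|$.

In the fourth term we integrate by parts in $x_1$. From $|\partial_1S|\le|\partial_1\bar s|+S/d$ and (5.4) we obtain
$$x_2^2\,|\partial_1(\chi\tilde m)|\le C\sqrt\delta\,\Big(1+\frac{x_2^2|\partial_1\bar s|}{\bar s^{\,2}}+\frac{x_2^2}{\bar s\,d}\Big).$$
By Lemma 5.1(iii) and (5.6), this term also contributes at most $C\sqrt\delta\|e\|$.

For the first term we split the domain. Outside $\mathcal T$, (5.4) and Lemma 5.1 give $\tilde m\le C\sqrt\delta\,d^{-3/2}$. By Hölder's inequality and the trace theorem, this region contributes at most
$$C\sqrt\delta\int_I|X|\,d_1^{-1/2}\,dx_1\le C\sqrt\delta\,\|X\|_{L^3(I)}\le C\sqrt\delta\,\|e\| .$$
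In $\mathcal T$ we have $X\ge0$ and $d\le2d_1$. Hence
$$\int_{|x_2|\le d_1}\tilde m\,dx_2\le\mu^r\int_{\mathbb R}\Big(cx_2^2+\frac{\delta\Lambda}{2d_1}\Big)^{-r}dx_2=C\Big(\frac{d_1}\Lambda\Big)^{r-1/2}\le C\Big(\frac{d_1}\Lambda\Big)^{1/2},$$
with $C$ independent of $\Lambda$. By (4.4), $\mathfrak m\ge c\sqrt{d_1}$. We can therefore fix $\Lambda$ so large that the right-hand side is at most $\mathfrak m/2$.

Now (5.5) becomes
$$E\le C\delta+C\sqrt\delta\,\|e\|+\tfrac12\int_{t_-}^{t_+}X\,\mathfrak m\,dx_1 .$$
By (5.2) and Young's inequality, $E\le C\delta$.

*Step 3: the lower bound.* We first bound the mass of the barrier multiplier by a Slater argument, as in [11, Theorem 4.4]. For $0<\theta<1$, the slack of $u_\mu+\theta(\hat u-u_\mu)$ is at least $s_\mu+\theta(\varepsilon-s_\mu)$. Insert this state into (5.1) and let $\theta\downarrow0$. Monotone convergence gives
$$\mu^r\int(\varepsilon-s_\mu)s_\mu^{-r}\,dx\le J(\hat u)-J(u_\mu)\le C .$$
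The set $\{s_\mu>\varepsilon/2\}$ contributes $O(\mu^r)$, so
$$\mu^r\int_\Omega s_\mu^{-r}\,dx\le C. \tag{5.7}$$

Fix $\zeta\in C_c^\infty(t_-,t_+)$ with $\zeta\ge0$ and $\int\zeta=1$, and let $|x_2|<\beta/2$. For $x_1\in\operatorname{supp}\zeta$, Lemma 5.1 gives $\bar s+|\lambda-\partial_1\bar u|\le Cx_2^2$. By the trace theorem, the norms of $\nabla e(\cdot,x_2)$ and $(e-e^0)(\cdot,x_2)/x_2$ in $L^2(t_-,t_+)$ are at most $C\|e\|$. Multiply (5.3) by $\zeta$, integrate its last term by parts, and use (5.2). This gives
$$\int\zeta\,s_\mu(x_1,x_2)\,dx_1\le C\big(x_2^2+|x_2|\,\|e\|\big)+\int\zeta X\,dx_1\le C(x_2^2+E).$$
By Jensen's inequality and (5.7),
$$C\ge\mu^r\int_{-\beta/2}^{\beta/2}(x_2^2+E)^{-r}\,dx_2 .$$
Hence $E>0$. Since $E$ is small by Step 2, the integral is at least $cE^{1/2-r}$. Thus $\mu^rE^{1/2-r}\le C$, that is, $E\ge c\,\delta$. ∎

*Remark 5.1.* For the logarithmic barrier, Theorem 5.2 gives a cost error of exact order $\mu^2$ and a control error $O(\mu)$. Both exponents are twice those of the general estimates in [11]. We claim sharpness only for the cost. The theorem does not apply to the example of [5], whose data are discontinuous.
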